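# ENTROPY AND THE POSSIBLE LIMITS OF A STOCHASTIC APPROXIMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

The possible limits of a stochastic approximation algorithm with an arbitrary $C^1$ mean vector field are considered. Every limiting occupation measure of a bounded trajectory is shown to have nonpositive mean divergence, and entropy at least equal to the mean volume expansion along each dominating bundle of the limit set. This holds from almost every regular initial point for any fixed disturbance that averages out and depends smoothly on the state. It holds with probability one from every initial point under a nondegeneracy condition that allows discrete and correlated noise. For $C^2$ fields with hyperbolic recurrence, bounded trajectories therefore tend to attractors and follow their Sinai–Ruelle–Bowen measures. For $C^2$ fields in dimension at most three, and for sets of zero entropy in any dimension, the inequalities characterize the chain transitive sets that can attract the algorithm under some such fixed disturbance.

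*Key words and phrases.* Stochastic approximation, avoidance of traps, entropy, dominated splitting, SRB measure.

## 1. Introduction

This paper concerns the algorithm

$$x(n)=x(n-1)+\gamma(n)\,[\,f(x(n-1))+e(n)+g(n,x(n-1))\,] \tag{1}$$

in $R^d$. Here $\gamma(n)$ is a gain tending to zero, $e(n)$ is an additive disturbance, and $g(n,\cdot)$ is a state dependent disturbance or bias. The associated differential equation is

$$\dot x=f(x), \tag{2}$$

and its flow is denoted by $\Phi_t$.

Ljung [18] analysed the gradient case in two steps. He first showed that each realization whose disturbance averages out tends to the stationary set. He then asked which stationary points are possible limits, and excluded the linearly unstable ones, allowing a deterministic bias that vanishes arbitrarily slowly. He indicated that for general $f$ the answer should likewise be read off from (2).

The first step is now understood for every $f$. The limit set $L$ of a bounded trajectory is chain transitive [3]. Every limit of the occupation measures

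$$\mu_n=t_n^{-1}\sum_{i=1}^n\gamma(i)\,\delta_{x(i-1)},\qquad t_n=\gamma(1)+\dots+\gamma(n), \tag{3}$$

is invariant under the flow [5]. These facts leave very many candidates, since a single horseshoe carries uncountably many ergodic measures.

The second step has been extended to unstable equilibria [9], [19], [21], to unstable cycles and hence to Morse–Smale fields [4], and to sets that lie in a locally invariant manifold with a transverse expanding direction [3], [22]. These arguments show that the algorithm cannot stay on or near a manifold of positive codimension. A horseshoe of a three-dimensional flow has no such manifold. Nor do the arguments say which invariant measure is followed inside a strange attractor.

It will be shown that every limit $\mu$ of (3) obeys

$$\int \operatorname{div}f\,d\mu\le 0,\qquad \int \operatorname{div}_G f\,d\mu\le h(\mu). \tag{4}$$

Here $h(\mu)$ is the Kolmogorov–Sinai entropy, $G$ is any invariant bundle over $L$ that dominates its complement, and $\operatorname{div}_G$ is the divergence along $G$. If $L$ is a point, (4) reduces to Ljung's eigenvalue condition. The results are as follows.

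- Theorem 1 proves (4) for each fixed disturbance that averages out, and almost every regular initial point with a bounded trajectory. No rate, mixing or summability condition is needed.
- Theorem 2 proves (4) with probability one on bounded trajectories, from every initial point. It assumes slowly varying gains and noise with a nondegenerate martingale part. The noise need not have a density.
- Theorems 3 and 4 are converses. For $C^2$ fields with $d\le3$, and in several cases in any dimension, a chain transitive set can attract the algorithm under some admissible disturbance if and only if it carries a measure satisfying (4).
- A corollary extends the Morse–Smale convergence theorem to $C^2$ hyperbolic systems. It identifies the limit of (3), also on the Lorenz attractor.
- Theorem 5 gives a form of (4) that needs no domination, for $C^\infty$ fields and additive disturbances.

For the iterates of one unperturbed map, the entropy inequality is due to Catsigeras, Cerminara and Enrich [12]; see also [14], and Burguet [10] for the $C^\infty$ form. Lemmas 2 and 3 below follow the familiar scheme of weighing volume against the number of orbits, here made uniform over perturbations. Related results exist for stationary measures under small absolutely continuous noise [13] and for convergent sequences of Anosov maps [11]. The comparison in Lemma 5 is related to the shifting arguments in [1]. The converse uses a perturbation theorem of Bonatti, Gourmelon and Vivier [7]. The earlier nonconvergence theorems are not wholly contained in the present ones, since several of them need no domination and less excitation.

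Section 2 gives the assumptions, Section 3 the lemmas and Section 4 the main results. Section 5 checks the assumptions for the classical procedures, and Section 6 treats the case without domination.

## 2. General assumptions

A sequence $\{v(n)\}$ of vectors or matrices is called *negligible* if, for every $T$,

$$\max\Big\{\Big|\sum_{i=n+1}^{m}\gamma(i)v(i)\Big| : m\ge n,\ t_m\le t_n+T\Big\}\to0\qquad\text{as } n\to\infty. \tag{5}$$

Ljung's filter condition implies (5); see equation (8) of [18]. The first assumption is in force throughout.

**A:** $f$ is $C^1$ and the solutions of (2) exist for all times. The gains are deterministic and positive, $\gamma(n)\to0$ and $t_n\to\infty$.

For bounded trajectories, completeness of the flow can always be arranged by cutting off $f$. The next two assumptions concern a fixed realization.

**B1:** $\{e(n)\}$ is negligible.

**B2:** Each $g(n,\cdot)$ is $C^1$, and $\{g(n,x)\}$ is negligible for every $x$. On every ball,
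$$|g(n,x)|+|Dg(n,x)|\le \ell(n),\qquad |Dg(n,x)-Dg(n,y)|\le \ell(n)\,\omega(|x-y|),$$
where $\omega(s)\downarrow0$ as $s\downarrow0$, and the sums of $\gamma(i)\ell(i)$ over $t_n<t_i\le t_n+1$ are bounded.

An initial point is *regular* if $\partial x(n)/\partial x(0)$ is invertible for all $n$. All points are regular if $\gamma(n)|Df+Dg(n,\cdot)|<1$ everywhere.

For statements about every initial point, the process is adapted to a filtration $\{\mathcal F_n\}$ and the following is assumed.

**C1:** $e(n)=\beta(n)+\alpha(n)[w(n)+r(n)]$, with $w,r$ adapted and $\alpha,\beta,g$ deterministic. The sequence $\beta$ is negligible and $g$ satisfies B2. Moreover $\alpha(n)>0$, $\gamma(n)\alpha(n)^2\to0$, and
$$|\gamma(n+1)/\gamma(n)-1|+|\alpha(n+1)/\alpha(n)-1|\le C\gamma(n).$$

**C2:** $E[w(n)\mid\mathcal F_{n-1}]=0$, and $E[|w(n)|^4\mid\mathcal F_{n-1}]$ is at most a locally bounded function of $x(n-1)$.

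**C3:** There are deterministic matrix functions $\Sigma_n(x)$ that on each ball are equicontinuous, uniformly bounded and uniformly positive definite. With probability one (w.p. 1) on the event that the trajectory is bounded, the three sequences
$$e(n),\qquad r(n)/\sqrt{\gamma(n)},\qquad E[w(n)w(n)^T\mid\mathcal F_{n-1}]-\Sigma_n(x(n-1))$$
are negligible.

Let $K$ be a compact invariant set. It is *chain transitive* if for every $\varepsilon>0$ any two of its points are joined by a sequence in $K$ with $|p_{j+1}-\Phi_1p_j|\le\varepsilon$. This agrees with the usual notion for flows [16].

A *dominating bundle* over $K$ is a continuous field of subspaces $G(p)$, of constant positive dimension, with a continuous complement $E(p)$. Both must be invariant under $D\Phi_t$, and for some positive integer $\tau$,

$$|D\Phi_\tau(p)v|\le\tfrac12|D\Phi_\tau(p)u|\quad\text{for all unit vectors } u\in G(p),\ v\in E(p). \tag{6}$$

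The bundle $G=R^d$ is allowed. Along a complete orbit there is at most one such splitting of a given dimension; see [6, Appendix B] for this and other elementary properties. The dominating bundle of least dimension is denoted by $G_1$. The bundle $G$ is *transversal* to $K$ if no limit of unit secants of $K$, with endpoints tending to a point $p$, lies in $G(p)$.

With $P_G$ the orthogonal projection onto $G$, put

$$\operatorname{div}_Gf=\operatorname{tr}(P_GDf),\qquad \chi_G(\mu)=\int\operatorname{div}_Gf\,d\mu. \tag{7}$$

For ergodic $\mu$, $\chi_G(\mu)$ is the sum of the $\dim G$ largest Lyapunov exponents. Invariant measures are always probability measures, and $h(\mu)$ is the entropy of $\Phi_1$.

A bounded trajectory has *property P* if every weak limit $\mu$ of (3) satisfies (4) for every dominating bundle $G$ over $L$, and satisfies $\chi_G(\mu)\le0$ whenever $G$ is also transversal to $L$.

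## 3. Basic lemmas

Fix a positive integer $\tau$. Put $F=\Phi_\tau$, $n_k=\min\{n:t_n\ge k\tau\}$ and $X_k=x(n_k)$. The indices $n_k<i\le n_{k+1}$ form the $k$th *block*. Let $T_k$ be the map that takes $x(n_k)$ to $x(n_{k+1})$. The logarithm of the Jacobian of $DF(p)$ on $G(p)$ is
$$J_G(p)=\int_0^\tau\operatorname{div}_Gf(\Phi_sp)\,ds .$$
The *empirical measure* of a sequence $x_0,\dots,x_N$ is $N^{-1}\sum_{j<N}\delta_{x_j}$.

**LEMMA 1.** *Assume B1 and B2. Then $T_k\to F$ in $C^1$ on every ball. Suppose that a trajectory is bounded and $\mu_n\to\mu$ along a subsequence. Then along a further subsequence the empirical measures of $X_0,\dots,X_{\lfloor t_n/\tau\rfloor}$ tend to an $F$-invariant measure $\nu$ on $L$, and*

$$h_\nu(F)=\tau h(\mu),\qquad \int J_G\,d\nu=\tau\chi_G(\mu). \tag{8}$$

PROOF. Start block $k$ in a fixed ball. Let $B$ be a closed ball containing a unit neighborhood of all orbits of (2) of length $\tau+1$ that start there. Within the block, let $W_m$ and $Z_m(x)$ be the partial sums of $\gamma(i)e(i)$ and $\gamma(i)g(i,x)$. Both tend to zero as $k\to\infty$, uniformly in $m$. The functions $DZ_m$ are bounded and equicontinuous, so $Z_m\to0$ in $C^1(B)$.

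Up to the exit from $B$, the sequence $y_m=x(m)-W_m$ has bounded total variation. Summation by parts gives
$$\sum_{i\le m}\gamma(i)g(i,y_{i-1})=Z_m(y_{m-1})-\sum_{i<m}[Z_i(y_i)-Z_i(y_{i-1})]=o(1).$$
Replacing $y_{i-1}$ by $x(i-1)$ changes this sum by $o(1)$. Hence
$$x(m)=x(n_k)+\sum_{i\le m}\gamma(i)f(x(i-1))+o(1).$$
By Gronwall's inequality the iterates stay in $B$ and follow the flow within $o(1)$.

The derivative $DT_k$ is a product of factors $I+\gamma(i)(Df+Dg(i,\cdot))$. By B2 it is bounded and equicontinuous in the initial point. The Arzelà–Ascoli theorem now gives $C^1$ convergence.

It follows that any subsequential limit $\nu$ is $F$-invariant and that $\mu=\tau^{-1}\int_0^\tau(\Phi_s)_*\nu\,ds$. This gives the second part of (8). Entropy is affine under integrals of invariant measures, and each $(\Phi_s)_*\nu$ is isomorphic to $\nu$. Hence $h_\nu(F)=h_\mu(F)=\tau h(\mu)$. □

**LEMMA 2.** *Let $\nu$ be an $F$-invariant measure on a closed ball $B$, and let $\delta,c>0$. There are a finite partition of $B$ into cells of diameter less than $\delta$, a weak neighborhood $\mathcal O$ of $\nu$, and constants $\varepsilon,C>0$ with the following property. The sequences $x_0,\dots,x_N$ in $B$ with $|x_{j+1}-Fx_j|\le\varepsilon$ and empirical measure in $\mathcal O$ have at most $Ce^{N(h_\nu(F)+c)}$ different itineraries through the cells.*

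PROOF. Use a cubical grid whose hyperplanes are $\nu$-null, and put $b=h_\nu(F)+c$. By the definition of entropy there are an integer $l$ and a strictly positive probability vector $\pi$ on words of $l$ cells such that $\int\psi\,d\nu<lb$. Here $\psi(x)$ is $-\log\pi$ of the word visited by $x,Fx,\dots,F^{l-1}x$.

Let $\psi_\varepsilon(x)$ be the maximum of $-\log\pi$ over the words whose closed cells are visited by some $\varepsilon$-pseudo-orbit in $B$ starting at $x$. Put $\psi_\varepsilon(x)=0$ if there is no such word. This function is nonnegative, bounded and upper semicontinuous. It decreases to $\psi$ $\nu$-almost everywhere as $\varepsilon\downarrow0$. For small $\varepsilon$, therefore,
$$\mathcal O=\Big\{\nu':\int\psi_\varepsilon\,d\nu'<lb\Big\}$$
is an open neighborhood of $\nu$.

For a sequence as in the statement, there is a residue class of indices $j<N$ modulo $l$ over which $\sum\psi_\varepsilon(x_j)<Nb$. The complete words that start at these indices have a product of weights greater than $e^{-Nb}$. These products sum to one over all strings of words, so at most $e^{Nb}$ strings occur. There are $l$ residue classes, and at most $2l$ symbols lie outside the complete words. □

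**LEMMA 3.** *Let $G$ be a dominating bundle over $K$ with time $\tau$, and let $\nu$ be an $F$-invariant measure on $K$. Let $B$ be a closed ball containing the unit neighborhood of $K$. Put $H=0$ if $G=R^d$ or $G$ is transversal to $K$, and $H=h_\nu(F)$ otherwise. Suppose that $\int J_G\,d\nu>H$.*

*Then there are $\varepsilon,c,C>0$ and a weak neighborhood $\mathcal O$ of $\nu$ with the following property. Let $S_0,S_1,\dots$ be any maps within $\varepsilon$ of $F$ in $C^1(B)$. Let $A_N$ be the set of $x_0$ whose orbit $x_{j+1}=S_jx_j$ stays within $\varepsilon$ of $K$ up to time $N$ and has empirical measure in $\mathcal O$. Then $\operatorname{vol}A_N\le Ce^{-cN}$.*

PROOF. Put $5c=\int J_G\,d\nu-H$, $m=\dim G$ and $\Psi=S_{N-1}\circ\dots\circ S_0$. Extend $J_G$ to a continuous function $J$ on $B$, and require that $\int J\,d\nu'>H+4c$ on $\mathcal O$. Consider the cones
$$\mathcal C(p)=\{u+v:\ u\in G(p),\ v\in E(p),\ |v|\le a|u|\}.$$
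By (6), $DF(p)$ maps $\mathcal C(p)$ into the cone of width $a/2$ at $Fp$. Let $\Lambda=1+\sup_B|DF|$.

Choose $a$, then $\delta<1/2$, then $\varepsilon\le\delta$ so small that the following holds. Let $p,p'\in K$ with $|p'-Fp|\le3\Lambda\varepsilon$, and let $M$ be any average of matrices $DS_j(x)$ with $|x-p|\le2\delta$. Then:

- $M$ is invertible and maps $\mathcal C(p)$ into $\mathcal C(p')$;
- the Jacobian of $M$ on each $m$-dimensional subspace in $\mathcal C(p)$ is at least $e^{J(p)-c}$;
- $|J(x)-J(p)|\le c$ for $|x-p|\le\varepsilon$.

These choices are possible by compactness.

Next take $\rho\le\delta/(4\Lambda)$ so small that $G(p)\subset\mathcal C(p')$ when $|p-p'|\le2\rho$. Decrease $\varepsilon$ below $\rho/2$. Finitely many balls of radius $\rho$ with centers $p\in K$ then cover $A_N$. Slice each ball into discs $D$ parallel to $G(p)$. By Fubini's theorem it suffices to bound the $m$-dimensional volume of $A_N\cap D$.

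Call a Borel set $A\subset A_N\cap D$ a *bunch* if any two of its orbits stay within $\delta$ of each other up to time $N$. Fix one orbit $x_j^*$ of a bunch, and points $p_j\in K$ with $|p_j-x_j^*|\le\varepsilon$. Any two orbits of the bunch satisfy $x_{j+1}-y_{j+1}=M_j(x_j-y_j)$, with $M_j$ an average as above. Thus $x_0\ne y_0$ implies that $x_N-y_N$ is a nonzero vector of $\mathcal C(p_N)$.

Hence $\Psi$ is injective on $A$. Its image is a Lipschitz graph over a subset of $G(p_N)$ and has diameter at most $\delta$, so its $m$-dimensional volume is bounded. On $A$, the Jacobian of $\Psi|_D$ is at least
$$\exp\Big(\sum_{j<N}J(x_j^*)-2cN\Big)\ge e^{N(H+2c)}.$$
The area formula gives

$$\operatorname{vol}_mA\le Ce^{-N(H+2c)}. \tag{9}$$

If $H=h_\nu(F)$, shrink $\varepsilon$ and $\mathcal O$ as in Lemma 2. Then $A_N\cap D$ is a union of at most $Ce^{N(H+c)}$ bunches, and the result follows.

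Suppose that $G$ is transversal to $K$. Take $a$ and $\delta$ so small that $q-p\notin\mathcal C(p)$ for distinct $p,q\in K$ with $|p-q|\le\delta$. By compactness the following holds for small $\varepsilon$: if $|x-p|\le\varepsilon$, $\operatorname{dist}(y,K)\le\varepsilon$, $y-x\in\mathcal C(p)$ and $|y-x|\le\delta$, then $|y-x|\le\delta/(2\Lambda)$. By induction, every orbit from $A_N\cap D$ stays within $\delta/(2\Lambda)$ of any fixed one. So $A_N\cap D$ is a single bunch, and (9) applies.

Finally, let $G=R^d$. For small $\varepsilon$ each $S_j$ is injective on $B$, because $F$ is bi-Lipschitz there and $S_j-F$ is $\varepsilon$-Lipschitz. So $\Psi$ is injective on all of $A_N$, and (9) holds for $A_N$ itself. □

The next two lemmas will make randomness of the initial point unnecessary. Assume C1 to C3 and let $\Omega_R=\{\sup_n|x(n)|\le R\}$. Let $\bar T_k$ be the deterministic block maps obtained on replacing $e$ by $\beta$. Put
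$$s_k=\alpha(n_k)\sqrt{\gamma(n_k)},\qquad \xi_k=(X_{k+1}-\bar T_kX_k)/s_k .$$
By C1, $s_k\to0$ and $s_{k-1}/s_k$ is bounded. The martingale theorems used below can be found in [15].

**LEMMA 4.** *For large $k$ there are deterministic matrix functions $\Gamma_k$ that are equicontinuous, uniformly bounded and uniformly positive definite on $|x|\le R+1$, such that the following holds w.p. 1 on $\Omega_R$.*

*(i) The bounded Lipschitz distance between the conditional law of $\xi_k$ given $\mathcal F_{n_k}$ and $N(0,\Gamma_k(X_k))$ tends to zero.*

*(ii) $\limsup N^{-1}\sum_{k<N}|\xi_k|^3\le C$, with $C$ deterministic.*

PROOF. In block $k$, let $\bar x(i)$ be the iterates from $X_k$ with $e$ replaced by $\beta$. Put
$$A_i=Df(\bar x(i-1))+Dg(i,\bar x(i-1)),\qquad b_i=\alpha(i)\sqrt{\gamma(i)}/s_k .$$
Let $P_i$ be the ordered product of $I+\gamma(j)A_j$ over $i<j\le n_{k+1}$. For large $k$ and $|X_k|\le R+1$, the quantities $b_i$, $P_i$ and their inverses are bounded. Both $b_i$ and $P_i$ have bounded variation over the block. Define
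$$\Gamma_k(X_k)=\sum_i\gamma(i)b_i^2\,P_i\Sigma_i(\bar x(i-1))P_i^T .$$
As a function of $X_k$ this has the stated properties, by B2 and C3.

Let $M$ be the martingale on the block with increments
$$\Delta M_i=b_i\sqrt{\gamma(i)}\,w(i)\,1\{|x(i-1)|\le R\},$$
and let $M_k^*$ be its maximal modulus. Burkholder's inequality gives $E[(M_k^*)^4\mid\mathcal F_{n_k}]\le C$.

On $\Omega_R$, Lemma 1 shows that $x(i)-\bar x(i)\to0$. Hence $u_i=(x(i)-\bar x(i))/s_k$ satisfies
$$u_i=(I+\gamma(i)A_i)u_{i-1}+\Delta M_i+\Delta\rho_i,\qquad \max|\rho_i|=o(1)(1+\max|u_i|).$$
Here $\rho_i$ collects the linearization errors and the partial sums of $\gamma(i)b_i\,r(i)/\sqrt{\gamma(i)}$. The latter tend to zero by C3 and summation by parts. Solving the recursion and summing by parts again gives $\max|u_i|\le C(1+M_k^*)$ for large $k$, and

$$\xi_k=\sum_iP_i\Delta M_i+o(1)(1+M_k^*). \tag{10}$$

The variables $(M_k^*)^3$ have bounded conditional moments of order $4/3$. So (ii) follows from the martingale law of large numbers.

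By C3 and summation by parts, the predictable covariance of the sum in (10) is $\Gamma_k(X_k)+o(1)$. Fix $\theta>0$. The event that this error exceeds $\theta$, or that the error in (10) exceeds $\theta(1+M_k^*)$, belongs to $\mathcal F_{n_{k+1}}$. On $\Omega_R$ it occurs for only finitely many $k$. By Lévy's extension of the Borel–Cantelli lemma, its conditional probability given $\mathcal F_{n_k}$ tends to zero w.p. 1 on $\Omega_R$. Also,
$$\sum_iE[|P_i\Delta M_i|^4\mid\mathcal F_{n_k}]\le C\gamma(n_k).$$
The martingale central limit theorem, applied conditionally, gives (i). □

**LEMMA 5.** *Let $\kappa>0$. On an enlarged probability space there are random vectors $Y_k$ with bounded densities and $Y_k-X_k\to0$. There are also deterministic matrix functions $\sigma_k$, uniformly bounded in $C^1$ and with uniformly bounded inverses, such that the following holds for large $k_0$.*

*Let $Q$ be the law of the chain*

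$$y_{k+1}=\bar T_ky_k+s_k\sigma_k(y_k)\zeta_k,\qquad k\ge k_0, \tag{11}$$

*where $y_{k_0}$ has the law of $Y_{k_0}$, and the $\zeta_k$ are standard normal vectors independent of each other and of $y_{k_0}$. Let $E_N$ be Borel sets of paths with $\sum_N e^{\kappa N}Q(E_N)<\infty$. Then w.p. 1 on $\Omega_R$, $(Y_{k_0},\dots,Y_{k_0+N})\in E_N$ for only finitely many $N$.*

PROOF. Fix a small $\theta>0$. Let $\eta_k$ be vectors independent of each other and of the algorithm, with a common Lipschitz density supported in the unit ball. Put $Y_{k+1}=X_{k+1}+\theta s_k\eta_k$. Compose $\Gamma_k^{1/2}$ with the projection onto the ball $|x|\le R+1$ and mollify at a fixed small scale. This gives $\sigma_k$ with $|\sigma_k\sigma_k^T-\Gamma_k|\le\theta$ on that ball.

Use the coordinate $u=(y-\bar T_kX_k)/s_k$, in which $Y_{k+1}$ becomes $U_k=\xi_k+\theta\eta_k$. Let $p_k$ be the conditional density of $U_k$ given $\mathcal F_{n_k}$ and the earlier $\eta_j$. Let $q_k$ be the transition density of (11) from $Y_k$, in the same coordinate.

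Work on $\Omega_R$. By Lemma 4(i), $p_k$ differs uniformly by $o(1)$ from a mixture of the normal densities $N(\theta v,\Gamma_k(X_k))$ with $|v|\le1$. For large $k$, the normal density $q_k$ has mean $O(\theta)$ and covariance $\Gamma_k(X_k)+O(\theta)$. Consequently
$$\log\frac{p_k(u)}{q_k(u)}\le C\theta(1+|u|^2)+\log\big(1+\varepsilon_ke^{C|u|^2}\big),\qquad \varepsilon_k\to0,$$
with $C$ independent of $\theta$. For any $A\ge1$, the last term tends to zero uniformly on $|u|\le A$, and it is eventually at most $C|u|^3/A$ elsewhere. Put
$$\Lambda_N=\prod_{k=k_0}^{k_0+N-1}q_k(U_k)/p_k(U_k).$$
Lemma 4(ii) gives $\liminf N^{-1}\log\Lambda_N\ge-C\theta$. Choose $\theta$ so that $C\theta<\kappa$.

Integrate out $Y_{k_0+N},Y_{k_0+N-1},\dots$ in turn. Each factor $1/p_k$ cancels the corresponding conditional density, and what remains depends only on the earlier $Y_j$. Thus $E[1_{E_N}(Y)\Lambda_N]\le Q(E_N)$, and
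$$P(Y\in E_N,\ \Lambda_N\ge e^{-\kappa N})\le e^{\kappa N}Q(E_N).$$
The Borel–Cantelli lemma completes the proof. □

The converse needs the following theorem from [7]. Consider periodic sequences of linear isomorphisms between Euclidean spaces of a given dimension, with a given bound on the maps and their inverses. For every $\varepsilon>0$ there are $l$ and $N_0$ such that any sequence of period greater than $N_0$ has one of two properties. Either it has a proper invariant splitting that is dominated, as in (6), after $l$ steps. Or it has an $\varepsilon$-perturbation whose product over a period has all eigenvalues of the same modulus.

**LEMMA 6.** *Let $K$ be chain transitive, let $p^*\in K$, and let $\mu$ be an invariant measure on $K$ with $\chi_{G_1}(\mu)\le0$. For each $j$ there are a periodic sequence $p_0=p^*,p_1,\dots,p_{N_j}=p^*$ in $K$ and matrices $\tilde M_i$ such that, as $j\to\infty$:*

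*(i) $\max_i\big(|p_{i+1}-\Phi_1p_i|+|\tilde M_i-D\Phi_1(p_i)|\big)\to0$;*

*(ii) the points $p_i$ become dense in $K$, and their empirical measure tends to $\mu$;*

*(iii) $\tilde M_{N_j-1}\cdots\tilde M_0$ has spectral radius less than one.*

PROOF. Approximate $\mu$ by a finite convex combination of $\Phi_1$-ergodic measures on $K$. Take very long typical orbit segments of these measures, in the right proportions. Join them to each other and to a finite $1/j$-dense set containing $p^*$ by $1/j$-chains. By compactness, the lengths of these chains can be bounded independently of the segments. This gives the points $p_i$, with $N_j\to\infty$.

Write $G=G_1$, with complement $E$ and dimension $m$. By continuity of the splitting there are matrices $M_i=D\Phi_1(p_i)+o(1)$ that map $G(p_i)$ onto $G(p_{i+1})$ and $E(p_i)$ onto $E(p_{i+1})$.

Suppose that for some $l$ and infinitely many $j$ the maps $M_i|_G$ have a proper splitting dominated after $l$ steps. Its dimensions may be taken fixed. Every complete orbit in $K$ is a limit of shifts of the periodic sequences, so it inherits such a splitting of $G$. By uniqueness, the splitting is continuous on $K$ and invariant under the flow. Its stronger part is then a dominating bundle of dimension less than $m$, which is impossible.

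Hence a perturbation of size $o(1)$ gives all eigenvalues of the period product on $G$ the same modulus. The determinant of this product has modulus $\exp(N_j(\chi_G(\mu)+o(1)))$. The common modulus is therefore at most $e^{o(N_j)}$.

By (6), for large $j$, a product of $\tau$ consecutive matrices $M_i$ has norm on $E$ at most the $m$th root of its Jacobian on $G$. So the spectral radius on $E$ is also at most $e^{o(N_j)}$. Multiplying every matrix by a suitable factor $1-o(1)$ gives (iii). □

## 4. Main results

**THEOREM 1.** *Let $e$ and $g$ be fixed sequences satisfying B1 and B2. Then for Lebesgue almost every regular initial point, the trajectory is either unbounded or has property P.*

PROOF. Fix integers $R$ and $\tau$, and consider trajectories in $|x|\le R$. Let $B$ be the ball of radius $R+1$. Call a pair $(K,\nu)$ with $K\subset\{|x|\le R\}$ *bad* if it satisfies the hypotheses of Lemma 3 for some $G$.

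Pairs consisting of a compact subset of $B$ and a probability measure on $B$ form a separable metric space. Each bad pair has the open neighborhood
$$\{K':\ \operatorname{dist}(p,K)<\varepsilon\text{ for all } p\in K'\}\times\mathcal O,$$
with $\varepsilon$ and $\mathcal O$ from Lemma 3. Countably many of these neighborhoods cover all bad pairs.

If property P fails, Lemma 1 gives a bad pair $(L,\nu)$ for some $\tau$. So for one of the countably many neighborhoods, and all large $k_0$,

$$\begin{gathered}\operatorname{dist}(X_k,K)\le\varepsilon\ \text{ for all } k\ge k_0,\ \text{ and}\\ X_{k_0},\dots,X_{k_0+N}\ \text{ has empirical measure in }\mathcal O\text{ for infinitely many } N.\end{gathered} \tag{12}$$

For large $k_0$, Lemma 3 applies to $S_j=T_{k_0+j}$. By the Borel–Cantelli lemma, (12) confines $X_{k_0}$ to a null set. The map $x(0)\mapsto X_{k_0}$ is a local diffeomorphism at regular points. So the regular points that it sends into this set also form a null set. Only countably many choices have been made. □

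**THEOREM 2.** *Assume C1 to C3. Then for every initial point, w.p. 1, the trajectory is either unbounded or has property P.*

PROOF. Fix $R$, $\tau$ and one of the neighborhoods above, with its constants $\varepsilon$ and $c$. Apply Lemma 5 with $\kappa=c/2$. Since $Y_k-X_k\to0$, the two sequences have the same limit set and the same limiting empirical measures. It therefore suffices to show that (12), with $Y$ in place of $X$, has probability zero on $\Omega_R$ for large $k_0$. On $\Omega_R$ one also has $Y_{k+1}-\bar T_kY_k\to0$.

By the bounds on $\sigma_k$, there is $\theta_1>0$ with the following property. If $|s_k\sigma_k(y)\zeta|\le\theta_1$ for one point $y$, then $s_k\sigma_k(\cdot)\zeta$ has $C^1$ norm at most $\varepsilon/2$. Let $E_N$ be the set of paths $y_{k_0},\dots,y_{k_0+N}$ that stay within $\varepsilon$ of $K$, have empirical measure in $\mathcal O$, and satisfy $|y_{k+1}-\bar T_ky_k|\le\theta_1$ throughout. Take $k_0$ so large that $\bar T_k$ is within $\varepsilon/2$ of $F$ in $C^1(B)$ for $k\ge k_0$.

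Condition the chain (11) on the $\zeta_k$. Either no initial point gives a path in $E_N$, or all $N$ maps in (11) are within $\varepsilon$ of $F$. In the latter case Lemma 3 applies. Since $y_{k_0}$ has a bounded density, $Q(E_N)\le C(k_0)e^{-cN}$. Lemma 5 and a union over $k_0$ complete the proof. □

When $L$ is a point $p$, take for $G$ the sum of the generalized eigenspaces of $Df(p)$ with positive real part. Property P shows that there are none. More generally, it excludes every limit set that has a uniformly expanded dominating bundle and lies in a $C^1$ manifold tangent to the complementary bundle.

**THEOREM 3.** *Let $K$ be chain transitive and let $\mu$ be an invariant measure on $K$ with $\chi_{G_1}(\mu)\le0$. For any gains satisfying A, there is a disturbance $g$, affine in $x$ and satisfying B2, with the following property. With $e=0$, all initial points in some nonempty open set are regular and give bounded trajectories with $L=K$ and $\mu_n\to\mu$.*

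PROOF. Use blocks with $\tau=1$. Let $T_k^0$ be the block map without disturbances, and let $T_k'$ be the same map with its last step omitted. As in Lemma 1, both tend to $\Phi_1$ in $C^1$, with equicontinuous derivatives.

Up to a large time $n_{k_0}$, put $g(n,x)=-f(p^*)-Df(p^*)(x-p^*)$. Each of these steps fixes $p^*$ and has derivative $I$ there. Afterwards let $g$ vanish except at the last step of each block, where $\gamma(n_{k+1})g(n_{k+1},\cdot)$ is an affine map $a_k$. Then $T_k=T_k^0+a_k\circ T_k'$.

Proceed in stages $j=j_0,j_0+1,\dots$, with $j_0$ large. Stage $j$ runs through the $j$th periodic sequence of Lemma 6 a whole number of times. When block $k$ corresponds to $p_i$, choose $a_k$ so that
$$T_k(p_i)=p_{i+1},\qquad DT_k(p_i)=\tilde M_i .$$
By Lemma 6(i), the coefficients of $a_k$ tend to zero. Hence B2 holds.

The derivatives $DT_k$ have a common modulus of continuity near $K$, whatever the lengths of the stages. By Lemma 6(iii), there is therefore $\rho_j>0$, independent of these lengths, with the following property. Orbits that begin stage $j$ within $\rho_j$ of $p^*$ stay within $1/j$ of the periodic sequence and approach it at a uniform exponential rate.

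Make stage $j$ so long that these orbits end within $\rho_{j+1}$ of $p^*$, and that the total number of blocks so far exceeds $jN_{j+1}$. The second requirement makes incomplete periods asymptotically irrelevant. By Lemma 6(ii), for $x(0)$ near $p^*$ the sequence $X_k$ has limit set $K$ and its empirical measures tend to $\mu$. Since $K$ and $\mu$ are flow invariant, $L=K$ and $\mu_n\to\mu$. Every step has derivative close to $I$ along these trajectories, so the initial points are regular. □

Two results from smooth ergodic theory will now be used. Let $\mu$ be ergodic with compact support. *Ruelle's inequality* says that $h(\mu)$ is at most the sum of the positive Lyapunov exponents. The second result combines the Ledrappier–Young theorem [17] with absolute continuity of stable manifolds [20].

**(S)** Let $f$ be $C^2$. Suppose that $\mu$ is not a point mass, that its only zero exponent is that of the flow direction, and that Ruelle's inequality is an equality. Then $\mu$ is *physical*: a set of solutions of (2) of positive volume tends to the support of $\mu$ and has time averages given by $\mu$.

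Fix gains satisfying A. Call a compact invariant set $K$ a *possible limit* if, for some $e$ and $g$ satisfying B1 and B2, $\operatorname{dist}(x(n),K)\to0$ for a set of regular initial points of positive measure.

**THEOREM 4.** *Let $K$ be chain transitive, and suppose that one of the following holds:*

*(a) $d\le3$ and $f$ is $C^2$;*

*(b) all invariant measures on $K$ have zero entropy;*

*(c) the only dominating bundle over $K$ is $R^d$;*

*(d) $K$ is hyperbolic and $f$ is $C^2$.*

*Then $K$ is a possible limit if and only if it carries an invariant measure that satisfies (4) for every dominating bundle over $K$.*

PROOF. Necessity follows from Theorem 1, since a dominating bundle over $K$ restricts to one over $L$.

Conversely, let $\mu$ satisfy (4). By Theorem 3, it may be assumed that $\chi_{G_1}>0$ for every invariant measure on $K$. This disposes of (b) and (c), and it implies that $G_1\ne R^d$.

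In case (a), some ergodic component $\mu'$ of $\mu$ has $h(\mu')\ge\chi_{G_1}(\mu')>0$. By Ruelle's inequality for the flow and its inverse, $\mu'$ has a positive and a negative exponent. It is not a point mass, so it also has a zero exponent. Thus $d=3$, with exponents $\lambda^+>0>\lambda^-$. Since $\dim G_1$ is one or two, $\chi_{G_1}(\mu')=\lambda^+$. Hence $h(\mu')=\lambda^+$, and (S) applies.

In case (d), $K$ is not an equilibrium, by (b). Its unstable bundle $E^u$ is nontrivial because $\chi_{G_1}>0$, and it is dominating. Some ergodic component has $h\ge\chi_{E^u}$, and (S) applies again.

In both cases a set of solutions of (2) of positive volume tends to $K$. Take $e=0$ and
$$g(n,x)=\gamma(n)^{-1}(\Phi_{\gamma(n)}x-x)-f(x).$$
On balls, $g(n,\cdot)\to0$ in $C^1$ with equicontinuous derivatives, so B2 holds. Now $x(n)=\Phi_{t_n}x(0)$, and all points are regular. □

**COROLLARY.** *Let $f$ be $C^2$, and consider a bounded trajectory with property P.*

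*(i) If $L$ lies in a basic hyperbolic set $\Lambda$, then $\Lambda$ is an attractor, $L=\Lambda$, and $\mu_n$ tends to the Sinai–Ruelle–Bowen (SRB) measure of $\Lambda$. This applies to every such trajectory if the chain recurrent set is a finite disjoint union of basic sets.*

*(ii) If $d=3$ and $L$ lies in a transitive singular hyperbolic attractor, then $\mu_n$ tends to the physical measure of that attractor.*

PROOF. (i) Equilibria have been dealt with after Theorem 2. If $E^u=0$, then $\Lambda$ is an attracting cycle, which has only one invariant measure. Otherwise use the theorems of Bowen and Ruelle [8]. They state that $h-\chi_{E^u}$ has a unique maximizer among invariant measures on $\Lambda$, that this measure has full support, and that the maximum is nonpositive. The maximum is zero exactly when $\Lambda$ is an attractor, and the maximizer is then the SRB measure. Property P gives the assertion. The last sentence holds because $L$ is connected and chain transitive.

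(ii) Such an attractor has a two-dimensional dominating bundle $G$ in which area is uniformly expanded, with a uniformly contracted complement. A point mass therefore has $h=0<\chi_G$. Every other ergodic measure has exponents $\chi_G$, zero, and a negative one, so that $h\le\chi_G$. By property P, almost every ergodic component of a limit measure satisfies the hypotheses of (S). The attractor has exactly one physical measure [2]. □

Part (ii) includes the attractor of the classical Lorenz equations [23].

EXAMPLE. Let $f=-\nabla V$ with $V\in C^2$, and let $K$ be a compact connected set of stationary points. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of the Hessian. Let $m$ be the least index with $\lambda_m<\lambda_{m+1}$ throughout $K$, and put $m=d$ if there is none. Then $G_1$ is spanned by the first $m$ eigenvectors. By Theorems 1 and 3, $K$ is a possible limit if and only if
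$$\lambda_1+\dots+\lambda_m\ge0\quad\text{at some point of } K.$$
For a single point this is the semidefiniteness condition of [18].

## 5. The Robbins–Monro and Kiefer–Wolfowitz procedures

Theorem 1 applies to any random disturbance for which B1 and B2 hold w.p. 1, provided that $x(0)$ is regular, has a density and is independent of the disturbance. For $\gamma(n)=1/n$ this includes every integrable stationary ergodic sequence $e(n)$ of mean zero. In the rest of this section the gains vary slowly as in C1. This is the case for $\gamma(n)=n^{-a}$ with $0<a\le1$.

In the Robbins–Monro procedure, the observation $y(n)$ has a conditional law that depends on $x(n-1)$, with mean $f(x(n-1))$. Suppose that its covariance is continuous and positive definite. Suppose also that its moments of some order $q\ge4$ are locally bounded, and that $\sum\gamma(n)^{1+q/2}<\infty$. Put $w(n)=y(n)-f(x(n-1))$, $\alpha=1$ and $\beta=r=g=0$. On bounded trajectories $w$ is negligible, by [3, Proposition 4.2] and localization. Thus Theorem 2 applies. For locally bounded observations, $\gamma(n)\log n\to0$ suffices [3, Proposition 4.4].

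Next consider correlated disturbances
$$e(n)=\sum_{j\ge0}H_jv(n-j),\qquad |H_j|\le C\lambda^j,\quad\lambda<1 .$$
Let the $v(n)$ be independent, with mean zero, unit covariance and bounded moments of order $2p\ge4$. Suppose that $\sum\gamma(n)^p<\infty$ and that $\bar H=\sum H_j$ is invertible. Put
$$w(n)=\bar Hv(n),\qquad r(n)=\zeta(n-1)-\zeta(n),\qquad \zeta(n)=\sum_{j\ge0}\Big(\sum_{i>j}H_i\Big)v(n-j).$$
Then $e=w+r$. Since $\sum_nE|\sqrt{\gamma(n)}\,\zeta(n)|^{2p}<\infty$, it follows that $\sqrt{\gamma(n)}\,\zeta(n)\to0$ w.p. 1. Summation by parts shows that $r$ and $r/\sqrt\gamma$ are negligible, so C1 to C3 hold. For such disturbances, Theorem 2 establishes the extension to dependent noise suggested in the remark after Lemma 4 of [18].

In the Kiefer–Wolfowitz procedure for $V\in C^2$, let $g(n,\cdot)$ be the gradient minus the symmetric difference quotient with spacing $c_n\to0$. It satisfies B2. Take $\alpha(n)=1/c_n$. Theorem 2 applies, for instance, to independent and identically distributed bounded measurement errors of positive variance, with $\gamma(n)=n^{-a}$, $c_n=n^{-b}$ and $0<2b<a\le1$.

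## 6. Extensions

For smooth fields the domination assumption can be dropped, if expansion is measured along the algorithm itself. Let $\wedge^m$ denote the $m$th exterior power.

**THEOREM 5.** *Let $f$ be $C^\infty$, let $g=0$ and assume B1. For almost every regular initial point with a bounded trajectory, the following holds. Along any subsequence on which $\mu_n\to\mu$,*
$$\limsup\ t_n^{-1}\log\Big\|\wedge^m\frac{\partial x(n)}{\partial x(0)}\Big\|\le h(\mu),\qquad m=1,\dots,d.$$

PROOF. The following form of Yomdin's local volume estimate [24] will be used. Let $N$ maps be defined on the ball of radius two, with derivatives of orders $1,\dots,r$ bounded by $M\ge2$. Consider the points of a flat $m$-dimensional disc whose orbits stay in the unit ball. The volume of their final image, counted with multiplicity, is at most $C_r(C_rM^{3d/r})^N$, where $C_r$ depends only on $r$ and $d$.

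Consider trajectories in a fixed ball $B$, and cut off $f$ outside a larger ball. Take $\lambda\ge\max(1,\sup|Df|)$. For large $k$, $|DT_k|\le M=e^{\lambda(\tau+1)}$, and each higher derivative is bounded uniformly in $k$. Given $\eta>0$, choose $r$ and then $\tau$ so that $C_rM^{3d/r}\le e^{\eta\tau}$. Choose $\delta$ so small that, after magnification by $1/\delta$, all derivatives of $T_k$ up to order $r$ are bounded by $M$.

Put $W_N=\|\wedge^mD(T_{k_0+N-1}\circ\dots\circ T_{k_0})\|$. Consider a set of points whose orbits stay within $\delta$ of one given orbit. Apply Yomdin's estimate on all planes parallel to the coordinate $m$-planes. By Fubini's theorem, the integral of $W_N$ over this set is at most $Ce^{\eta\tau N}$.

Lemma 2 now gives, for each $F$-invariant $\nu$ on $B$, a neighborhood $\mathcal O$ with the following property. For large $k_0$, the integral of $W_N$ over the points whose orbits stay in $B$ and have empirical measure in $\mathcal O$ is at most $Ce^{N(h_\nu(F)+2\eta\tau)}$. By Markov's inequality and the Borel–Cantelli lemma, almost every point has only finitely many such $N$ with $W_N>e^{N(h_\nu(F)+3\eta\tau)}$.

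For each rational $b$, cover $\{\nu:h_\nu(F)<b\tau\}$ by countably many of these neighborhoods, centered in this set. The initial steps and an incomplete last block contribute bounded factors. By Lemma 1, the upper limit in the theorem is at most $b+3\eta$ whenever $h(\mu)<b$. Let $\eta\to0$ through a sequence, and pull back the null sets as in Theorem 1. □

For a gradient field all compactly supported invariant measures are carried by stationary points, so $h(\mu)=0$. In the setting of Theorem 5, bounded trajectories then have at most subexponential sensitivity to almost every regular initial point, on the time scale $t_n$, whatever the structure of the stationary set.

## 7. Conclusions

The eigenvalue test for possible convergence points is the zero entropy case of a general restriction: the algorithm can sustain volume expansion along a dominating bundle only if the limit measure has at least as much entropy. This restriction selects the attractors and SRB measures of hyperbolic systems. It gives a complete classification of possible limit sets for $C^2$ fields in dimension at most three.

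Boundedness of the trajectory has been assumed and must be checked separately. The converse results use specially chosen state dependent disturbances, and do not assert that each possible limit is reached under a given random noise. In dimension four or more, sufficiency of (4) is claimed only in the cases covered by Theorems 3 and 4.
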